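# Leading Constants in Adaptive Heavy-Tailed Bandits: A Complete Class Theorem and the Cost of an Unknown Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

In a heavy-tailed bandit, the rewards of each of $K$ arms satisfy $\mathbb E|X|^{1+\epsilon}\le u$ for some $\epsilon\in(0,1]$. Genalti, Marsigli, Gatti and Metelli showed that not knowing $\epsilon$ or $u$ increases the worst-case regret. We determine this increase with its leading constant. For a known horizon $T$, we construct a family of algorithms with the following property. The worst-case regret of *any* algorithm is matched by one member of the family, for all $(\epsilon,u)$ at once, up to a factor $1+\eta$ and an additive $O(\eta^{-7})$ times the known-parameter rate.

Exact constants follow as $T/K\to\infty$. For $\epsilon=1$ and unknown $u$, the best guarantee is $(e^{-1/3}+o(1))\sqrt u\,(K-1)^{1/3}T^{2/3}$. For $u=1$ and unknown $\epsilon$, adaptation costs a factor $(\frac{\sqrt3}{4}e^{-1/4}+o(1))(T/(K-1))^{1/16}$. For fixed $K$, known $\epsilon$ and unknown $u$, we also find the exact constant when the horizon is unknown. It is strictly larger: for $\epsilon=1$, it rises from about $0.717$ to about $0.865$.

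## 1 Introduction

We study regret minimization in stochastic multi-armed bandits whose rewards satisfy only

$$\mathbb E_{X\sim\nu_i}|X|^{1+\epsilon}\le u\qquad\text{for every arm }i\in[K], \tag{1}$$

with $\epsilon\in(0,1]$. When $\epsilon$ and $u$ are known, the minimax regret over $T$ rounds has order $K^{\frac{\epsilon}{1+\epsilon}}(uT)^{\frac1{1+\epsilon}}$ (Bubeck et al., 2013; Wei and Srivastava, 2020).

Genalti et al. (2023, 2024) proved that this rate is lost when either parameter is unknown. For large $T$, serving two moment bounds $u<u'$ costs a factor of order at least $(u'/u)^{\epsilon/(1+\epsilon)^2}$. Serving all orders $\epsilon$ at $u=1$ costs a factor of order at least $T^{1/16}$. They asked whether adapting to both parameters costs more.

The known-parameter rate can be recovered, up to logarithms, under assumptions on the optimal arm (Huang et al., 2022; Genalti et al., 2024; Do and Nguyen, 2026). Without such assumptions, the closest work is that of Genalti and Metelli (2026), who build on Hadiji and Stoltz (2023). For completely unknown $u$, they obtain the rate $u^{\frac1{1+\epsilon}}K^{\frac{\epsilon}{1+2\epsilon}}T^{\frac{1+\epsilon}{1+2\epsilon}}$ and a trade-off between moment orders. Their upper and lower bounds agree up to logarithmic factors. This leaves a finer question:

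> *Which worst-case guarantees can one algorithm offer over all pairs $(\epsilon,u)$, if not even a constant factor may be lost?*

We answer it wherever the regret is much larger than the known-parameter rate. Every algorithm determines a function $N(\Delta)$, which measures how long it keeps sampling an arm that looks worse by $\Delta$. Two explicit functionals of $N$ bound its regret from below (Theorem 1). Conversely, our algorithm `Quota-UCB` takes $N$ as input and attains the larger of the two, with leading constant arbitrarily close to one (Theorem 2).

Optimal adaptation thus becomes a calculus problem. Solving it gives the exact leading constants in both lower bounds of Genalti et al., and in the rate of Genalti and Metelli. It also answers the question on simultaneous adaptivity (Theorem 5). Finally, for fixed $K$, known $\epsilon$ and unknown $u$, we compute the exact cost of not knowing the horizon (Theorem 6). All our results concern worst-case expected regret.

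## 2 Setting

There are $K\ge2$ arms and $T\ge K$ rounds. In round $t$, a possibly randomized algorithm picks an arm $I_t$ and observes an independent draw from $\nu_{I_t}$. Arm $i$ has mean $\mu_i$ and gap $\Delta_i=\max_j\mu_j-\mu_i$. The regret is $\mathbb E\sum_{t\le T}\Delta_{I_t}$. We write $R_T(\mathcal A;\epsilon,u)$ for the supremum of the regret of algorithm $\mathcal A$ over the instances satisfying (1).

Throughout, we use

$$k=K-1,\qquad n=\frac Tk,\qquad a=\frac{\epsilon}{1+\epsilon},\qquad \sigma=u^{\frac1{1+\epsilon}},\qquad B(\epsilon,u)=\sigma k^aT^{1-a}.$$

Thus $B$ is the known-parameter rate. The *price of adaptation* to a set $\Theta$ of parameter pairs is

$$\Pi(\Theta)=\inf_{\mathcal A}\ \sup_{(\epsilon,u)\in\Theta}\frac{R_T(\mathcal A;\epsilon,u)}{B(\epsilon,u)}.$$

Here the algorithm may know $K$, $T$ and $\Theta$. For two arms and two-point sets $\Theta$, this is the ratio bounded from below by Genalti et al. (2023). The letter $C$ denotes a universal constant that may change from line to line.

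## 3 A First-Order Lower Bound on the Regret

The lower bound is expressed through the following object.

**Definition (Quota).** A *quota* is a nonincreasing function $N:(0,\infty)\to[\sqrt n,n]$ such that $\Delta N(\Delta)$ is nondecreasing. Its two costs are

$$F_N(\epsilon,u)=2k\sigma N(2\sigma),\qquad H_N(\epsilon,u)=T\sup_{\Delta>0,\ q>0}(\sigma q^a-\Delta)\,e^{-qN(\Delta)}.$$

We set $\Phi_N=\max\{F_N,H_N\}$.

The cost $F_N$ is that of exploring $k$ arms at the largest possible gap. The cost $H_N$ is that of missing a rare reward. An event of probability $q$ can hide a mean of $\sigma q^a$, and it stays unseen in $N(\Delta)$ pulls with probability about $e^{-qN(\Delta)}$.

**Theorem 1 (Lower Bound on Regret).** *For every $T\ge K\ge2$ and every algorithm $\mathcal A$, there is a quota $N$ such that, for all $\epsilon\in(0,1]$ and $u>0$,*

$$R_T(\mathcal A;\epsilon,u)\ge\Phi_N(\epsilon,u)-3B(\epsilon,u).$$

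The proof (Appendix A.1) adds a rare atom to a deterministic arm, as Genalti et al. (2023) do. To retain the constant, we use the exact probability of missing the atom in place of a divergence inequality. Do and Nguyen (2026) use the same identity for a different purpose. The main work is to show that no other instances give a better bound.

## 4 A Matching Approach

### 4.1 The Algorithm: `Quota-UCB`

For samples $X_1,\dots,X_s$ of one arm, let

$$\bar X_s=\frac1s\sum_{j\le s}X_j,\qquad V_s=\sum_{j\le s}X_j^2,\qquad w_s=\frac1s\sqrt{\frac{nV_s}{s}}.$$

For a quota $N$ and real $s>0$, let $h_N(s)=\inf\{\Delta>0:N(\Delta)\le s\}$, with $\inf\emptyset=\infty$. We put $N(0)=n$.

**Algorithm 1: `Quota-UCB`$(N,\eta)$.** Ties go to the smallest label, and play stops after $T$ rounds.

1. **Pilot.** For $m=1,2,4,\dots$, run the following stage on fresh samples.
   - Pull each arm $m$ times.
   - Then, $Km$ times, pull the arm whose average absolute reward within the stage is currently largest.
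   - Let $\hat\alpha_m$ be the average absolute reward over these $2Km$ pulls. If $m\ge\eta N(\hat\alpha_m)$, set $b=m\hat\alpha_m$ and end the pilot.
2. **Update.** Set $N_b(\Delta)=\max\{N(\Delta),\min\{b/\Delta,n\}\}$, which is again a quota.
3. **Index phase.** Discard the pilot samples. In each round, pull the arm with the largest index. An arm with $s$ samples has index $U_s=\bar X_s+w_s+h_{N_b}(s)$, and $U_0=\infty$.

**Theorem 2 (Upper Bound on Regret for `Quota-UCB`).** *For every $T\ge K\ge2$, every quota $N$ and every $\eta\in(0,1/4]$, Algorithm 1 satisfies, for all $\epsilon\in(0,1]$ and $u>0$,*

$$R_T(\texttt{Quota-UCB};\epsilon,u)\le(1+C\eta)\,\Phi_N(\epsilon,u)+C\eta^{-7}B(\epsilon,u).$$

Combining Theorems 1 and 2 and rescaling $\eta$ gives our main structural result.

**Corollary 3 (Complete Class, to First Order).** *For every $T\ge K\ge 2$, every algorithm $\mathcal A$ and every $\eta\in(0,1]$, some version $\mathcal A'$ of `Quota-UCB` satisfies*

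$$R_T(\mathcal A';\epsilon,u)\le(1+\eta)R_T(\mathcal A;\epsilon,u)+C\eta^{-7}B(\epsilon,u)\qquad\text{for all }\epsilon\in(0,1],\ u>0.$$

No logarithms appear, and $C$ does not depend on $K$ or $\epsilon$. The pilot is what lets us obtain the maximum of $F_N$ and $H_N$ rather than their sum. When exploration is expensive, it gives all arms a small additional budget $b$, which makes the cost of missed rewards negligible.

Several ingredients have precedents. Empirical widths are used by Audibert et al. (2009) and Genalti et al. (2023). Bonuses decaying as $1/s$ appear in Liu et al. (2020) and Simchi-Levi et al. (2022). Our analysis tracks the lowest index of the optimal arm, as in Audibert and Bubeck (2009).

### 4.2 Concentration Inequality for the Index

The lower bound charges an algorithm only when it has seen *no* large reward. To match it, a single large reward must be enough to restore optimism.

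**Theorem 4 (One Large Reward Restores Optimism).** *Let $X,X_1,X_2,\dots$ be i.i.d. with mean $\mu$ and $\mathbb E|X|^{1+\epsilon}\le1$. Given $y,Q,\ell\ge1$, set $x=yn^{-a}$, $M=x^{-1/\epsilon}/Q$ and $q=\mathbb P(X>M)$. Outside an event of probability at most*

$$\frac1y+\bigl(2+\log_2(Qy^{1/a})\bigr)e^{-\ell}+\frac{400(\ell Q)^{2\epsilon}}{y^{1+\epsilon}}, \tag{2}$$

*the following holds for all $s\ge1$:*

$$\bar X_s+w_s\ge\mu-x-\Bigl(q^a+\frac{2M\ell}s\Bigr)\mathbf 1\Bigl\{\max_{j\le s}X_j\le M\Bigr\}. \tag{3}$$

The threshold $M$ appears only in the analysis. The algorithm trims nothing.

## 5 Exact Constants

### 5.1 Known Horizon

Define

$$\gamma=\frac1{1+a}=\frac{1+\epsilon}{1+2\epsilon},\qquad \kappa(\epsilon)=\frac{(\epsilon^2/e)^{a}}{1+\epsilon}.$$

Below, $\sim$ means that the ratio tends to one as $n\to\infty$, uniformly in $K$.

**Theorem 5 (Exact Price of Adaptation).**

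*(i) Unknown $u$. For fixed $\epsilon$,*

$$\inf_{\mathcal A}\sup_{u>0}\frac{R_T(\mathcal A;\epsilon,u)}{\sigma}\sim\Bigl(\frac{2a}e\Bigr)^{a\gamma}k^{1-\gamma}T^\gamma.$$

*(ii) Unknown $u$ in a range. For fixed $\epsilon$, if $\rho\to\infty$ with $\rho\le n^{a/(1-a^2)}$, then*

$$\Pi(\{\epsilon\}\times[1,\rho])\sim\kappa(\epsilon)\,\rho^{\frac{\epsilon}{(1+\epsilon)^2}}.$$

*(iii) Unknown $\epsilon$, with $u$ in a range. For fixed $\beta\in[0,1/4]$,*

$$\Pi((0,1]\times[1,n^\beta])\sim\kappa\Bigl(\frac{1+2\beta}{3+2\beta}\Bigr)\,n^{\frac\beta4+\frac1{16(1+\beta)}}.$$

*In particular, $\Pi((0,1]\times\{1\})\sim\frac{\sqrt3}4e^{-1/4}\,n^{1/16}$.*

*(iv) Both parameters unrestricted. We have*

$$\Pi((0,1]\times(0,\infty))\sim\Pi(\{1\}\times(0,\infty))\sim e^{-1/3}n^{1/6}.$$

Parts (ii) and (iii) show exactly how far the two lower bounds of Genalti et al. can be raised. Some upper limit on $\rho$ is necessary in (ii), because the price saturates at the level given by (i).

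The answer to their question on simultaneous adaptivity depends on the range of $u$. In (iii) with $\beta>0$, it is polynomially harder. Revealing $\epsilon$ lowers the exponent to at most $\beta/4$, and revealing $u$ lowers it to at most $(1+\beta)/16$ (Appendix A.6). In (iv), not knowing $\epsilon$ does not even change the leading constant of the price paid at $\epsilon=1$.

### 5.2 Unknown Horizon

An *anytime* algorithm does not receive $T$. Let

$$\psi(\epsilon)=\sup_{z>0}\ z^a\int_0^1e^{-zs^\gamma}\,ds.$$

**Theorem 6 (Exact Anytime Constant, Unknown $u$).** *Fix $K\ge2$ and a known $\epsilon\in(0,1]$. Then*

$$\min_{\mathcal A\text{ anytime}}\ \limsup_{T\to\infty}\ \sup_{u>0}\frac{R_T(\mathcal A;\epsilon,u)}{\sigma k^{1-\gamma}T^\gamma}=\bigl(2^a\psi(\epsilon)\bigr)^\gamma.$$

Taking $z=a$ shows that $\psi(\epsilon)>(a/e)^a$. Hence this constant strictly exceeds that of Theorem 5(i) for every $\epsilon$. For $\epsilon=1$, the two constants are numerically $0.865$ and $0.717$, so an unknown horizon increases the regret by about $21\%$. Harvey et al. (2020) obtained an exact separation of this kind for prediction with two experts.

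## 6 Conclusions

With a known horizon, the optimal worst-case trade-offs between the classes (1) are described to first order by the profiles $\Phi_N$. Deterministic instances, and their perturbations by one rare atom, already determine the leading constants. Our results do not identify the constant when the regret is of the same order as $B$. They also leave open the anytime constant for unknown $\epsilon$.

## References

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

J.-Y. Audibert, R. Munos, and C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 410(19), 2009.

B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36(1), 1965.

S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 59(11), 2013.

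N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

T. N. Do and H. D. Nguyen. Visible tails: Characterizing adaptation to unknown moments in heavy-tailed bandits. arXiv:2611.12140, 2026.

G. Genalti, L. Marsigli, N. Gatti, and A. M. Metelli. Towards fully adaptive regret minimization in heavy-tailed bandits. 2023.

G. Genalti, L. Marsigli, N. Gatti, and A. M. Metelli. $(\epsilon,u)$-adaptive regret minimization in heavy-tailed bandits. *COLT*, 2024.

G. Genalti and A. M. Metelli. Parameter-free heavy-tailed bandits. arXiv:2607.29460, 2026.

H. Hadiji and G. Stoltz. Adaptation to the range in $K$-armed bandits. *JMLR*, 24, 2023.

N. Harvey, C. Liaw, E. Perkins, and S. Randhawa. Optimal anytime regret for two experts. *FOCS*, 2020.

J. Huang, Y. Dai, and L. Huang. Adaptive best-of-both-worlds algorithm for heavy-tailed multi-armed bandits. *ICML*, 2022.

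X. Liu, P.-C. Hsieh, Y.-H. Hung, A. Bhattacharya, and P. R. Kumar. Exploration through reward biasing: Reward-biased maximum likelihood estimation for stochastic multi-armed bandits. *ICML*, 2020.

D. Simchi-Levi, Z. Zheng, and F. Zhu. A simple and optimal policy design for online learning with safety against heavy-tailed risk. *NeurIPS*, 2022.

L. Wei and V. Srivastava. Minimax policy for heavy-tailed bandits. arXiv:2007.10493, 2020.

## A Proofs of Theoretical Results

Write $p=1+\epsilon$. We often use $ap=\epsilon$, $(1-a)\epsilon=a$, $1/p=1-a$ and $1/a=1+1/\epsilon$.

In Appendices A.2–A.5 we take $\sigma=1$. This loses nothing, since dividing the rewards by $\sigma$ and replacing $N(\Delta)$ by $N(\sigma\Delta)$ leaves all actions unchanged. There we set $G=n^{1-a}\ge1$, so that $B=kG=Tn^{-a}$ and $G^{-\epsilon}=n^{-a}$.

If $\mathbb E|X|^p\le1$ and $M>0$, then

$$\mathbb E[|X|\mathbf 1\{|X|>M\}]\le M^{-\epsilon},\qquad \mathbb E(X-M)_+\le\mathbb P(X>M)^a,\qquad \mathbb E\sqrt{V_s}\le s^{1-a}. \tag{4}$$

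The second bound is Hölder's inequality. The third follows from $\|\cdot\|_2\le\|\cdot\|_p$ and Jensen's inequality.

For independent centered variables and $p\in[1,2]$, von Bahr and Esseen (1965) give $\mathbb E|\sum_j\xi_j|^p\le2\sum_j\mathbb E|\xi_j|^p$. With Doob's inequality for the reverse martingale $\bar X_s$, this yields

$$\mathbb E|\bar X_m-\mu|^p\le8m^{-\epsilon},\qquad \mathbb P\Bigl(\sup_{s\ge m}|\bar X_s-\mu|>x\Bigr)\le8m^{-\epsilon}x^{-p}. \tag{5}$$

We also use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $e^\ell$ with probability at most $e^{-\ell}$.

### A.1 Proof of Theorem 1

Let $Z_i(t)$ be the number of pulls of arm $i$ in the first $t$ rounds.

**Base instances.** For $\Delta>0$, let $\nu^\Delta=(\delta_{\Delta/2},\delta_{-\Delta/2},\dots,\delta_{-\Delta/2})$. On this instance put $m(\Delta)=\frac1k\sum_{i\ge2}\mathbb EZ_i(T)\le n$. Define

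$$m_1(\Delta)=\inf_{0<\Delta'\le\Delta}m(\Delta'),\qquad N(\Delta)=\max\Bigl\{\sqrt n,\ \sup_{0<t\le1}t\,m_1(t\Delta)\Bigr\}.$$

Both functions are nonincreasing, and $m_1\le N\le n$. Moreover,

$$\Delta N(\Delta)=\max\Bigl\{\Delta\sqrt n,\ \sup_{\Delta'\le\Delta}\Delta'm_1(\Delta')\Bigr\}$$

is nondecreasing. Hence $N$ is a quota.

Fix $(\epsilon,u)$ and write $R=R_T(\mathcal A;\epsilon,u)$. For $\Delta'\le2\sigma$, the instance $\nu^{\Delta'}$ satisfies (1) and has regret $k\Delta'm(\Delta')$. Therefore $F_N\le\max\{2B,R\}$.

For $H_N$, it suffices to prove that, whenever $0<\Delta'<\sigma q^a$,

$$T(\sigma q^a-\Delta')e^{-z}\le R+3B,\qquad\text{where } z=qm,\quad m=\max\{m(\Delta'),\sqrt n\}. \tag{6}$$

Indeed, the infimum of this $m$ over $\Delta'\le\Delta$ is at most $N(\Delta)$.

Since $z^re^{-z}\le1$ for $r\in[0,2]$ and $m^{-2a}\le n^{-a}$, we have

$$T\sigma q^{2a}e^{-z}\le B,\qquad T\sigma q^{2a}ze^{-z}\le B,\qquad \sigma q^ame^{-z}\le\sigma m^{1-a}\le B. \tag{7}$$

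Let $d=\sigma q^a-\Delta'-\sigma q^{2a}$. If $d\le0$, the first bound in (7) proves (6). So assume $d>0$, which forces $q<1$.

**Alternative instance.** Choose $i\ge2$ with $\mathbb EZ_i(T)\le m$ on $\nu^{\Delta'}$. Replace its law by

$$(1-q)\delta_{-\Delta'/2}+q\,\delta_Y,\qquad Y=(\sigma-\Delta'/2)q^{a-1}.$$

Its $p$-th absolute moment is at most $(\Delta'/2)^p+(\sigma-\Delta'/2)^p\le u$. Its mean exceeds all other means by at least $qY-\Delta'\ge d$.

Couple the two runs by marking each pull of arm $i$ independently with probability $q$. They coincide if no pull of the base run is marked. With expectations taken in the base run,

$$R\ge d\,\mathbb E\bigl[(T-Z_i(T))(1-q)^{Z_i(T)}\bigr]\ge d(T-m)(1-q)^m.$$

The second step holds because $t\mapsto(T-t)(1-q)^t$ is convex and decreasing on $[0,T]$.

Next, $e^{-z}\ge(1-q)^m\ge e^{-z}(1-q^2)^m\ge e^{-z}(1-qz)$. Hence

$$R\ge Tde^{-z}-Tdqze^{-z}-dme^{-z}.$$

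Since $d\le\sigma q^a$ and $q\le q^a$, the three bounds in (7) give (6). ∎

### A.2 Proof of Theorem 4

For every real $v$,

$$e^{-v-v^2}\le1-\min\{v,1/2\}.$$

For $v\le1/2$ this is the inequality $\log(1-v)\ge-v-v^2$, used for instance by Cesa-Bianchi et al. (2007). For $v>1/2$ it follows from $e^{-3/4}<1/2$.

Fix $M'>0$ and take $v=X/(2M')$. It follows that

$$\exp\Bigl(\frac{s(\mathbb E[X\wedge M']-\bar X_s)}{2M'}-\frac{V_s}{4M'^2}\Bigr)$$

is a supermartingale. With probability at least $1-e^{-\ell}$, therefore,

$$s(\mathbb E[X\wedge M']-\bar X_s)\le\frac{V_s}{2M'}+2M'\ell\qquad\text{for all }s. \tag{8}$$

Consider the grid $\{2^jM:0\le j\le\lceil\log_2(Qy^{1/a})\rceil\}$. Its largest point is at least $y^{1/a}x^{-1/\epsilon}=nx$. Put $\Lambda=49\ell^2Q^2$. We work on the event where:

- (8) holds at every grid point;
- $\sqrt{V_{\lfloor n\rfloor}}\le nx$;
- $\bar X_s\ge\mu-x$ for all $s>n/\Lambda$.

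By (4), the second condition fails with probability at most $1/y$. By (5), the third fails with probability at most $8\Lambda^\epsilon y^{-p}$. So the total failure probability is at most (2). The third condition proves (3) for $s>n/\Lambda$.

Let $s\le n/\Lambda$, and let $M'$ be a grid point. Apply (8) at the smallest grid point $M''\ge M'$ with $2M''\sqrt\ell\ge\sqrt{V_s}$. Such a point exists by the second condition. Either $M''=M'$ or $M''\sqrt\ell<\sqrt{V_s}$, so

$$s\bar X_s+3\sqrt{\ell V_s}+2M'\ell\ge s\bigl(\mu-\mathbb E(X-M')_+\bigr). \tag{9}$$

Moreover, $sw_s\ge7\ell Q\sqrt{V_s}\ge3\sqrt{\ell V_s}+4\ell Q\sqrt{V_s}$.

If $\max_{j\le s}X_j\le M$, then (9) with $M'=M$ and (4) give (3).

Otherwise $\sqrt{V_s}>M$. Choose a grid point $M'\in[QM,2QM]$. Then $2M'\ell\le4\ell Q\sqrt{V_s}$ and $\mathbb E(X-M')_+\le(QM)^{-\epsilon}=x$. So (9) gives $\bar X_s+w_s\ge\mu-x$. ∎

### A.3 The Index of the Optimal Arm

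Consider the index $U_s=\bar X_s+w_s+h_N(s)$ for a quota $N$. Fix an optimal arm, with mean $\mu^*$, and define from its samples

$$D=\sup_{s\ge1}(\mu^*-U_s),\qquad \Gamma_N=\sup_{v>0}v\,\mathbb P(D>v).$$

**Lemma 7.** *For every $\eta\in(0,1]$, we have $T\Gamma_N\le(1+8\eta)H_N+C\eta^{-7}B$.*

*Proof.* Write $h=h_N$ and $W=H_N/T$. We first record two properties:

$$s\,h(s)\text{ is nonincreasing},\qquad h(s)\ge(z/s)^a-We^z\quad\text{for all }s,z>0. \tag{10}$$

For the first, if $s<s'$ and $N(\Delta)\le s$, then $N(\Delta s/s')\le(s'/s)N(\Delta)\le s'$. For the second, take any $\Delta$ with $N(\Delta)\le s$ and put $q=z/s$ in the definition of $H_N$.

We claim that for every $v\ge e^\eta W$,

$$\mathbb P(D>(1+2\eta)v)\le\frac{W+C\eta^{-7}n^{-a}}v. \tag{11}$$

For smaller $v$ we bound the probability by one. The lemma then follows from $(1+2\eta)e^\eta\le1+8\eta$.

**Step 1: parameters.** Let $z=\log(v/W)\ge\eta$, $s_*=zv^{-1/a}$ and $y=\eta vn^a$. If $y<1$, then (11) is trivial. Otherwise apply Theorem 4 with this $y$, so that $x=\eta v$, and with

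$$\ell=\frac{y^{1/4}}a,\qquad Q=\frac{64\,\ell}{a\,\eta^{2+1/\epsilon}}.$$

We have $2+\log_2(Qy^{1/a})\le C\ell/\eta$ and $\ell e^{-\ell}\le C\ell^{-4}\le C/y$. Since $a^{-\epsilon}$ is bounded, $(\ell Q)^{2\epsilon}\le Cy^\epsilon\eta^{-6}$. Thus (2) is at most $C\eta^{-6}/y=C\eta^{-7}n^{-a}/v$. Also,

$$2M\ell=\frac{a\eta^2v^{-1/\epsilon}}{32}\le\frac{a\eta vs_*}{32}.$$

**Step 2: a deterministic inequality.** We show that for all $s>0$,

$$(1+\eta)v+h(s)-\frac{2M\ell}s\ge(z/s)^a. \tag{12}$$

Put $t=s/s_*$, so that $(z/s)^a=vt^{-a}$. If $t\ge1/64$, then $2M\ell/s\le\eta v$, and (12) follows from (10) and $We^z=v$.

If $t<1/64$, then (10) gives

$$t\,h(s)\ge\frac{h(s_*/e)}e\ge\frac{v(e^a-1)}e\ge\frac{av}e.$$

By convexity in $a\in[0,1/2]$, we have $t(t^{-a}-1)\le2a\sqrt t\le a/4$. Finally, $t\cdot2M\ell/s\le av/32$. Since $1/4+1/32<1/e$, inequality (12) follows.

**Step 3: conclusion.** Suppose that (3) holds and $U_s<\mu^*-(1+2\eta)v$ for some $s$. Then none of the first $s$ samples exceeds $M$, and

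$$q^a+\frac{2M\ell}s>(1+\eta)v+h(s).$$

By (12), $q>z/s$. Hence $q>0$, and none of the first $\lceil z/q\rceil$ samples exceeds $M$. This event does not depend on $s$ and has probability at most $e^{-z}=W/v$. This proves (11). ∎

### A.4 Regret of the Index Phase

**Lemma 8.** *Let $1\le m_0\le n$ and $4n^{-a}\le x\le2$. For an arm with mean $\mu$, let $\tau$ be the first integer $s\ge m_0$ with $\bar X_s+w_s<\mu+x$. Then $\mathbb E\tau\le m_0+CG/x$.*

*Proof.* Put $y=xn^a\ge4$ and $m=\lceil\max\{m_0,n/y\}\rceil\le2n$. Then $m\le m_0+3G/x$.

Any vector $\mathbf v$ satisfies $\|\mathbf v\|_2\le\|\mathbf v\|_p\le2G+(2G)^{-\epsilon}\|\mathbf v\|_p^p$. Also,

$$(2G)^{-\epsilon}y^{p/2}=x\,2^{-\epsilon}y^{-(1-\epsilon)/2}\le x/2.$$

Hence, for $s\ge m$,

$$sw_s\le\sqrt{nV_m/m}+\sqrt{y(V_s-V_m)}\le\sqrt{nV_m/m}+2G+\frac x2\sum_{j=m+1}^s|X_j|^p.$$

It follows that $s(\bar X_s+w_s-\mu-x)\le\Xi+\sum_{j=m+1}^s\xi_j$, where

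$$\Xi=m|\bar X_m-\mu|+\sqrt{nV_m/m}+2G,\qquad \xi_j=\max\{X_j,-G\}-\mu+\frac x2|X_j|^p-x.$$

By (4) and (5), $\mathbb E\Xi\le CG$ and $\mathbb E\xi_j\le n^{-a}-x/2\le-x/4$. Moreover, $\xi_j\ge-4G$.

Let $\tau'$ be the first $s\ge m$ at which the walk $\Xi+\sum_{j=m+1}^s\xi_j$ is negative. Then $\tau\le\tau'$, and the stopped walk stays above $-4G$. Wald's identity at $\tau'\wedge t$, with $t\to\infty$, gives $\frac x4\mathbb E(\tau'-m)\le\mathbb E\Xi+4G$. ∎

**Lemma 9.** *Let $\theta,\zeta>0$ with $\theta+\zeta<1$. Over $t\le2T$ rounds, the index policy with quota $N$ has regret at most*

$$\sum_{i:\Delta_i>0}\Delta_iN(\theta\Delta_i)+\frac{CB}\zeta+\frac{t\,\Gamma_N}{1-\theta-\zeta}.$$

*Proof.* Draw an infinite reward sequence for each arm in advance. Arms with $\Delta_i<4n^{-a}/\zeta$ contribute at most $8B/\zeta$ in total.

For each other arm, define $\tau_i$ by Lemma 8 with $m_0=N(\theta\Delta_i)$ and $x=\zeta\Delta_i$. Its first $\tau_i$ pulls cost at most $\Delta_iN(\theta\Delta_i)+CG/\zeta$ in expectation. After these pulls, its index is below $\mu_i+(\theta+\zeta)\Delta_i$. So it is pulled again only if $D>(1-\theta-\zeta)\Delta_i$.

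Now delete the fixed optimal arm, and run the same index policy on the remaining reward sequences. Let $J_1,J_2,\dots$ be the arms it pulls. This sequence is independent of $D$. Each index depends only on its own arm's samples. Hence, in the original run, the pulls of the remaining arms form an initial segment of $(J_r)$.

The regret not yet counted is therefore at most

$$\mathbb E\sum_{r\le t}\Delta_{J_r}\mathbf 1\{D>(1-\theta-\zeta)\Delta_{J_r}\}\le\frac{t\,\Gamma_N}{1-\theta-\zeta}.\qquad∎$$

### A.5 Proof of Theorem 2

Let $\alpha=\max_i\mathbb E_{\nu_i}|X|\le1$ and $g=2\alpha N(2\alpha)$. All gaps are at most $2\alpha$, and $kg\le F_N$. We bound the regret by that of a complete pilot followed by $T$ index rounds.

**Lemma 10.** *Suppose that $\alpha\ge2n^{-a}$.*

*(a) The regret of the pilot and $k\,\mathbb Eb$ are both at most $C(\eta kg+B)$.*

*(b) $\mathbb P(b<G)\le32G/(\eta g)$.*

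*(c) $H_{N_b}\le H_N$ always, and $H_{N_b}\le B$ if $b\ge G$.*

*Proof.* We first show that

$$\mathbb P(\hat\alpha_m<\alpha/16)\le e^{-m\alpha/(8G)}. \tag{13}$$

Take an arm attaining $\alpha$, and put $Y_j=\min\{|X_j|/G,1\}$. By (4), $\mathbb EY_j\ge\alpha/(2G)$. Since $e^{-Y_j}\le1-Y_j/2$, the process $\exp(s\alpha/(4G)-\sum_{j\le s}Y_j)$ is a supermartingale. By Ville's inequality, outside an event of the probability in (13), this arm's average absolute reward exceeds $\alpha/8$ for all $s\ge m$.

In that case, each of the last $Km$ pulls goes to an arm whose current average exceeds $\alpha/8$. An arm receiving $r\ge1$ of them has total absolute reward at least $(m+r-1)\alpha/8\ge r\alpha/8$. Summing over the arms gives $\hat\alpha_m\ge\alpha/16$, which proves (13).

(a) Let $\bar m=\max\{\eta N(\alpha/16),16G/\alpha\}$. By (13), each stage with $m\ge\bar m$ ends the pilot with probability at least $3/4$. So the expected sum of $m$ over the stages run is at most $6\bar m$.

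A stage costs at most $4\alpha Km$ in regret, and $\mathbb E\hat\alpha_m\le\alpha$. Whether a stage is run is independent of its samples. Both claims now follow from $\alpha\bar m\le16(\eta g+G)$.

(b) We may assume $\eta g\ge32G$. Consider the final stage $m$. If $\hat\alpha_m\ge\alpha/16$, then

$$b\ge\eta\hat\alpha_mN(\hat\alpha_m)\ge\eta\frac\alpha{16}N(\alpha/16)\ge\frac{\eta g}{32}\ge G.$$

Otherwise $m\ge\eta N(2\alpha)=\eta g/(2\alpha)$. Summing (13) over the powers of two in this range, and using $e^{-v}\le1/v$, gives at most $32G/(\eta g)$.

(c) The first claim follows from $N_b\ge N$. For the second, let $b\ge G$ and $\Delta<q^a$. If $qn\le1$, then $q^a\le n^{-a}$. If $qn>1$, then $qN_b(\Delta)\ge(qn)^{1-a}\ge(qn)^a$, so $q^ae^{-qN_b(\Delta)}\le n^{-a}$. ∎

We can now prove the theorem. If $\alpha<2n^{-a}$, the regret is at most $2\alpha T\le4B$. Otherwise, condition on the pilot and apply Lemma 9 to $N_b$ with $\zeta=\eta$. Its first term is at most $k(g+b)/\theta$.

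**Case $g\le G/\eta^3$.** Take $\theta=\eta$. By Lemma 10(a), the pilot and the first two terms of Lemma 9 cost at most $C\eta^{-4}B$. By Lemmas 7 and 10(c), the last term is at most $(1+C\eta)H_N+C\eta^{-7}B$.

**Case $g>G/\eta^3$.** Take $\theta=1-2\eta$. The pilot and the first two terms cost at most $(1+C\eta)kg+CB/\eta$. By Lemma 10(b,c), $\mathbb EH_{N_b}\le B+32\eta^2H_N$. Lemma 7 with parameter $1$ bounds the expectation of the last term by

$$\frac{9\,\mathbb EH_{N_b}+CB}\eta\le C\eta H_N+\frac{CB}\eta.$$

In both cases the regret is at most $(1+C\eta)\Phi_N+C\eta^{-7}B$. ∎

### A.6 Proof of Theorem 5

Let $\Pi^*(\Theta)=\inf_N\sup_\Theta\Phi_N/B$. Theorems 1 and 2, with $\eta=\min\{1/4,(\Pi^*)^{-1/8}\}$, give

$$|\Pi-\Pi^*|\le C\bigl(1+(\Pi^*)^{7/8}\bigr).$$

So it suffices to compute $\Pi^*$.

**Parts (i) and (iv).** For the constant quota $N\equiv m$,

$$F_N/B=2mn^{a-1},\qquad H_N/B=\bigl(an/(em)\bigr)^a.$$

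These are equal at $m=((a/e)^an/2)^\gamma$, which lies in $[\sqrt n,n]$ for large $n$. Their common value is $\lambda=(2a/e)^{a\gamma}n^{\gamma+a-1}$.

Any quota with $F_N\le\lambda B$ for all $u$ satisfies $N\le m$ everywhere, and hence $H_N\ge\lambda B$. Thus $\Pi^*(\{\epsilon\}\times(0,\infty))=\lambda$, which proves (i).

For (iv), take the values of $m$ and $\lambda=e^{-1/3}n^{1/6}$ that correspond to $\epsilon=1$. For every $a\le1/2$, we have $F_N/B\le2m/\sqrt n=\lambda$. Once $n\ge2em$, we also have $H_N/B\le(n/(2em))^{1/2}=\lambda$. The lower bound follows from (i).

**Parts (ii) and (iii).** For $b>0$,

$$\sup_{\Delta,q>0}(\sigma q^a-\Delta)e^{-qb/\Delta}=\kappa(\epsilon)^pub^{-\epsilon}=\frac{\kappa(\epsilon)^pB^p}{T(kb)^\epsilon}. \tag{14}$$

To see this, fix $z=qb/\Delta$. The best $\Delta$ is $(a\sigma)^p(z/b)^\epsilon$, and it gives the value $\Delta e^{-z}/\epsilon$. The best $z$ is then $\epsilon$. In particular, the maximizing gap $\Delta^*$ equals $\epsilon e^\epsilon$ times the value in (14).

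For a set $\Theta$ with $B_0=\inf_\Theta B>0$, put

$$\lambda=\sup_\Theta\ \kappa(\epsilon)(B/B_0)^a,\qquad b=\lambda B_0/k.$$

Let $N(\Delta)$ be $b/\Delta$ clipped to $[\sqrt n,n]$. This is a quota with $F_N\le\max\{\lambda,2\}B$ on $\Theta$. By (14), it also has $H_N\le\max\{\lambda,1\}B$. Hence

$$\Pi^*(\Theta)\le\max\{\lambda,2\}. \tag{15}$$

In (ii) and (iii), $B_0$ is attained at a pair with $u=1$. Any quota with $F_N\le\lambda B_0$ at that pair satisfies $N(\Delta)\le b/\Delta$ for $\Delta\le2$. At a pair attaining $\lambda$, (14) then gives $H_N\ge\lambda B$, provided that $\Delta^*=\epsilon e^\epsilon\lambda B/T\le2$.

We have $\epsilon e^\epsilon\kappa(\epsilon)=a\epsilon^{2a}e^{\epsilon a}<1$. So $\Pi^*\ge\lambda$ whenever the maximizing pair satisfies

$$(B/B_0)^a\,\sigma n^{-a}\le1. \tag{16}$$

In (ii), the maximizer is $u=\rho$, and $\lambda=\kappa(\epsilon)\rho^{a(1-a)}$. Condition (16) reads $\rho^{1-a^2}\le n^a$, which is the hypothesis.

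In (iii), the maximizer has $u=n^\beta$, and

$$\lambda=\sup_\epsilon\ \kappa(\epsilon)\,n^{a(\beta+1/2-(1+\beta)a)}.$$

The exponent has its unique maximum at $a=\frac{1+2\beta}{4(1+\beta)}$, that is, at $\epsilon=\frac{1+2\beta}{3+2\beta}$. The maximum equals $\frac\beta4+\frac1{16(1+\beta)}$.

The function $\kappa$ extends to a positive continuous function on $[0,1]$. So for large $n$ the supremum is attained, the maximizers converge to this $\epsilon$, and $\lambda$ has the stated asymptotics. The exponent of $n$ in (16) converges to $\frac{12\beta^2+8\beta-3}{16(1+\beta)}$, which is negative for $\beta\le1/4$. This proves (iii). ∎

The comparison after Theorem 5 also follows from (15) and $\kappa\le1$. With $\epsilon$ known and $u\in[1,n^\beta]$, we get $\lambda\le n^{\beta/4}$. With $u\in[1,n^\beta]$ known and $\epsilon$ unknown, we get $\lambda\le(un)^{1/16}\le n^{(1+\beta)/16}$.

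### A.7 Proof of Theorem 6

Here implied constants may depend on $K$ and $\epsilon$, but never on the instance. For $\lambda>0$, let $f(t)=\frac\lambda2(t/k)^\gamma$. Note that $1-a\gamma=\gamma$ and $1/2\le1-a<\gamma<1$.

**Lower bound.** Let $\lambda$ exceed the limit superior for a given algorithm. On the instance $(\delta_1,\delta_{-1},\dots,\delta_{-1})$, there is then a $t_0$ such that $\frac1k\sum_{i\ge2}\mathbb EZ_i(t)\le f(t)$ for all $t\ge t_0$.

Replace an arm $i\ge2$ by $(1-q)\delta_{-1}+q\delta_Y$. For $Y\ge1$, the new instance satisfies (1) with $u=1-q+qY^p$. As $Y\to\infty$, its smallest positive gap divided by $\sigma$ tends to $q^a$.

By the coupling in Appendix A.1, the probability of not pulling arm $i$ in round $t$ is at least $\mathbb E(1-q)^{Z_i(t)}-\mathbb P(I_t=i)$, both terms being computed in the base run. Sum over $t$, let $Y\to\infty$, average over $i$ and apply Jensen's inequality. For $T\ge t_0$ this gives

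$$\lambda kn^\gamma\ge q^a\Bigl(\sum_{t=t_0}^T(1-q)^{f(t)}-f(T)\Bigr).$$

Fix $z>0$, take $q=z/f(T)$, and let $T\to\infty$. Since $Tq^a=kn^\gamma(2z/\lambda)^a$, we obtain

$$\lambda^{1+a}\ge2^az^a\int_0^1e^{-zs^\gamma}ds.$$

Taking the supremum over $z$ proves the lower bound.

**The anytime algorithm.** Set $\lambda=(2^a\psi(\epsilon))^\gamma$. Epoch $j$ has length $T_j=K\lceil e^{\sqrt j}\rceil$ and ends at time $t_j$. Put

$$n_j=T_j/k,\qquad m_j=\lceil f(t_j)\rceil,\qquad \eta_j=1/(4j^2).$$

We have $T_j/t_j\to0$, $t_j\le jT_j$ and $j=O(\log^2t_j)$. Hence $m_j/T_j\to0$, and from some epoch on, $\sqrt{n_j}\le m_j\le T_j/K$. Before that epoch, play arm 1.

Each subsequent epoch first enlarges a permanent store to $m_j$ samples per arm. It then runs Algorithm 1 until the epoch ends, with $n=n_j$, constant quota $m_j$ and parameter $\eta_j$. The index phase would begin by pulling each arm $m_j$ times. These samples are read from the store instead, and all other samples are fresh.

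This algorithm is scale invariant, so we take $\sigma=1$.

**Decomposition of its regret.** Let epoch $J$ contain round $T$, so that $t_J\sim T$. Let $\alpha$ be as in Appendix A.5. Filling the store costs at most $2\alpha km_J$.

An epoch with $\alpha<2n_j^{-a}$ costs $O(T_j^{1-a})$. For the other epochs, fix $\zeta\in(0,1/4)$. Apply Lemma 10(a), and Lemma 9 with $\theta=\zeta$ and $t=T_j+Km_j$. From the latter bound, subtract the regret $m_j\sum_i\Delta_i$ of the pulls replaced by stored samples. What remains of its first term is at most $kb/\zeta$.

We have $\sum_{j\le J}T_j^{1-a}=o(T^\gamma)$. Since $\sum_j\eta_j<\infty$ and $m_j\uparrow\infty$, we also have $\sum_{j\le J}\eta_jm_j=o(m_J)$. So the regret is at most

$$2\alpha km_J+\frac1{1-2\zeta}\sum_{j\le J}(T_j+Km_j)\,\mathbb E\Gamma_j+o(T^\gamma), \tag{17}$$

where $\Gamma_j$ is the value of $\Gamma_{N_b}$ in epoch $j$.

In that epoch, whatever the value of $b$, we have $D\le D_j:=\sup_{s\ge m_j}(\mu^*-\bar X_s-w_s)$. By (5),

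$$v\,\mathbb P(D_j>v)\le8(m_jv)^{-\epsilon},\qquad \Gamma_j\le8m_j^{-a}. \tag{18}$$

Let $L=\log T$. The epochs with $t_j<T/L$ contribute $O(\int_0^{T/L}f(t)^{-a}dt)=o(T^\gamma)$ to (17). Call the other epochs *late*. They satisfy $m_j=\Omega(T^\gamma/L)$ and $n_j=\Omega(T/L^3)$.

Put $\omega=T^{-a\gamma}$, so that $T\omega=T^\gamma$ and $\omega^{-1/\epsilon}=\omega T^\gamma$. Below, $c>0$ depends only on $\epsilon$.

**Case $\alpha>1/L$.** For large $T$, Lemma 10 applies in every late epoch. Since $1-a<\gamma$, part (b) gives $\mathbb P(b<n_j^{1-a})=O(T^{-c})$. When $b\ge n_j^{1-a}$, Lemmas 7 and 10(c) give $\Gamma_j=O(n_j^{-a})=o(\omega)$.

Together with (18), this shows $\mathbb E\Gamma_j=o(\omega)$. So (17) is at most $2km_J+o(T^\gamma)=(\lambda+o(1))kn^\gamma$.

**Case $\alpha\le1/L$.** The store now costs $o(T^\gamma)$. In each late epoch, apply Theorem 4 to the optimal arm with

$$x=\omega/L,\qquad \ell=L,\qquad Q=L^{3+1/\epsilon}.$$

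Then $M=\omega T^\gamma/L^3$. Thus $M$, and with it $q=\mathbb P(X>M)$, is *the same in all late epochs*.

The parameter $y=xn_j^a$ grows polynomially in $T$, so (2) is $O(T^{-c})$. Also, $2M\ell/m_j=O(\omega/L)$. Outside an event of probability $O(T^{-c})$, we therefore have

$$D_j\le O(\omega/L)+q^a\,\mathbf 1\Bigl\{\max_{r\le m_j}X_r\le M\Bigr\}.$$

Use this bound for $v\le\omega L^2$. For larger $v$, (18) gives $v\,\mathbb P(D_j>v)=O(\omega L^{-\epsilon})$. Hence

$$\Gamma_j\le q^ae^{-qm_j}+o(\omega),$$

uniformly over late epochs. Finally, by the definitions of $\psi$ and $\lambda$,

$$\sum_{j\le J}T_jq^ae^{-qm_j}\le\int_0^{t_J}q^ae^{-qf(t)}dt\le\psi(\epsilon)\,t_Jf(t_J)^{-a}=\lambda k(t_J/k)^\gamma.$$

In both cases, (17) is at most $\bigl(\frac\lambda{1-2\zeta}+o(1)\bigr)k^{1-\gamma}T^\gamma$, uniformly over instances. The algorithm does not depend on $\zeta$, so letting $\zeta\to0$ completes the proof. ∎
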